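# Limits of Bias-Reduced *In Silico* Evaluation: Minimax Residual Bias over a Range of Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far one can remove the bias caused by training and evaluating a molecular optimization agent on the same sample. Kajino, Miyaguchi, and Osogami showed that the bootstrap leaves a bias of $O(1/N^2)$ for a fixed entire learner. We ask what any estimator can guarantee uniformly over learners. The learner and the distribution of molecules are known, labels are noiseless, and the absolute bias is averaged over sample sizes $n\le N<2n$.

For real-valued labels and policies within $\chi^2$-divergence one of the data, the minimax bias is $n^{-1/4+o(1)}$. The lower bound uses an entire learner that depends on $n$, and labels of very high precision. For labels taking $q$ values, where $4n^2\le q\le\exp(n^{o(1)})$, and density ratios at most two, the minimax bias is $n^{-1+o(1)}$. The estimator attaining the second rate needs no smoothness or stability, but it is not computationally efficient.

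## 1 Introduction

A molecular optimization method is usually scored without new measurements, so one sample must both train the agent and evaluate it. Kajino et al. (2022) decomposed the resulting bias into a misspecification bias and a reusing bias. The first vanishes if the density ratio between the policy and the data is known. The second is $O(1/N)$ for normalized entire algorithms, and the bootstrap reduces it to $O(1/N^2)$. The constants depend on derivatives of the learning algorithm, which are rarely available.

We ask *how much bias remains under the best possible correction when those derivatives are not controlled*. We give the evaluator every advantage. It knows the learner and the exact density ratio, it has unlimited computation, and the policy stays close to the data.

At one prescribed sample size, a constant bias can be unavoidable (Section 3.1). We therefore average over $n\le N<2n$, as Feldman et al. (2026) do for the squared error. Bounds on the error do not settle the question, because an inaccurate estimator can still be unbiased.

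Our first main result is a lower bound (Section 3.2). For each large $n$, we construct a normalized entire learner with $\chi^2$-constrained policies. Every estimator of its performance has average bias at least $n^{-1/4}e^{-O(\sqrt{\log n})}$ on some real-valued property function. An online estimator has root mean squared error $2n^{-1/4}$ (Section 4.1). Hence the exponent is optimal, and accepting arbitrarily large variance does not improve it.

Our second main result shows that this obstruction needs high-precision labels (Section 4.2). If labels take $q$ values and density ratios are bounded, the average bias can be reduced to $n^{-1+o(1)}\log q$ for every learner. This exponent is also optimal when $4n^2\le q\le\exp(n^{o(1)})$.

**Notation.** Logarithms are natural, and $C$ denotes an absolute constant. "Large $n$" means that $n$ exceeds an absolute constant. For functions on molecules, $\langle g,h\rangle=\mathbb E_{X\sim\mu}[g(X)h(X)]$ and $\|g\|^2=\langle g,g\rangle$.

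## 2 Problem Setting

Let $\mathcal S$ be a finite set of molecules with a known distribution $\mu$ of full support. The unknown property function is $f\colon\mathcal S\to\mathcal Y$, where $\mathcal Y\subseteq[-1,1]$ is known. The sample $\mathcal D_N=(Z_1,\dots,Z_N)$ consists of pairs $Z_i=(X_i,Y_i)$, with independent $X_i\sim\mu$ and $Y_i=f(X_i)$.

We identify a policy with the density ratio $w$ of its terminal distribution to $\mu$. Its performance is $J^\star(w)=\langle w,f\rangle$. Our lower bounds use the one-step decision process with one action per molecule. Our upper bounds hold for any known process.

A *learner* maps samples to policies. Write $w_N$ for its output on $\mathcal D_N$, and let $\theta_N(f)=\mathbb E_fJ^\star(w_N)$. Following Kajino et al. (2022), a learner is *normalized* if it depends only on the empirical distribution. It is *entire* if it is a power series in its input distribution with infinite radius of convergence. In particular, bounded polynomial maps are entire.

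**Definition 1 (Constrained learner).** A learner is *$\chi^2$-constrained* if its output always satisfies $\|w-1\|^2\le1$. It is *$W$-bounded* if its output always satisfies $w\le W$.

Every 2-bounded learner is $\chi^2$-constrained.

**Definition 2 (Residual bias).** An *estimator* $\hat J$ is a family of real functions $\hat J_N(\mathcal D_N)$, which may depend on $n$, $\mu$, $\mathcal Y$, and the learner. Its residual bias and average residual bias are
$$
\beta_N(\hat J,f)=\mathbb E_f\hat J_N-\theta_N(f),\qquad
\mathcal B_n(\hat J,f)=\frac1n\sum_{N=n}^{2n-1}|\beta_N(\hat J,f)|.
$$

Randomized estimators are covered by averaging over their internal randomness.

**Example 3 (Reusing-bias correction).** With the exact density ratio, the importance-sampling and doubly-robust estimators have no misspecification bias. Their whole bias is the reusing bias $b_N$. Subtracting an estimate $\hat b_N$ gives an estimator with $\beta_N=b_N-\mathbb E\hat b_N$, and every estimator has this form. The bootstrap, its iterates, and train-test splits are special cases.

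## 3 Unavoidable Bias of Performance Estimators

We first obtain a lower bound at one sample size (Section 3.1), and then at all sample sizes in the range (Section 3.2).

### 3.1 Bias at One Sample Size

The lower bounds use a sign that the sample does not reveal but that is correlated with the performance.

**Lemma 4 (Hidden sign).** Let $(f,\xi)$ have a finitely supported joint law with $|\xi|\le1$ and $\mathbb E[\xi\mid\mathcal D_N]=0$. Then every estimator satisfies $\mathbb E|\beta_N(\hat J,f)|\ge\mathbb E[\xi\theta_N(f)]$.

*Proof.* Since $\mathbb E[\xi\hat J_N]=0$, we have $\mathbb E[\xi\theta_N]=-\mathbb E[\xi\beta_N]$. ∎

**Proposition 5.** For large $n$, there is an instance with $|\mathcal Y|\le4n^2$ and a 2-bounded learner such that every estimator has $\sup_f|\beta_n(\hat J,f)|\ge1/10$. Consequently, $\sup_f\mathcal B_n(\hat J,f)\ge1/(10n)$.

This is a standard interpolation construction (Appendix B.1). It affects only the sample size at which interpolation first becomes possible.

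### 3.2 Bias at Every Sample Size

With real-valued labels, one prior can hide a different sign at each sample size. A simple version already works for bounded density ratios (Appendix B.2).

**Proposition 6.** For large $n$, there is an instance with $\mathcal Y=[-1,1]$ and a 2-bounded learner such that every estimator has $\sup_f\mathcal B_n(\hat J,f)\ge1/(20\sqrt n)$.

Our first main result is the following.

**Proposition 7.** For large $n$, there are an instance with $\mathcal Y=[-1,1]$, a normalized, entire, $\chi^2$-constrained learner, and a finitely supported prior on $f$ such that every estimator satisfies
$$
\mathbb E|\beta_N(\hat J,f)|\ge n^{-1/4}e^{-C\sqrt{\log n}}\qquad\text{for all }n\le N<2n.
$$
In particular, $\sup_f\mathcal B_n(\hat J,f)\ge n^{-1/4}e^{-C\sqrt{\log n}}$. The learner is a polynomial of degree $O(n\log n)$ in its input distribution.

The instance depends on $n$, so the result is consistent with an $O(1/N^2)$ expansion for each fixed learner. It limits every guarantee that is uniform over entire learners.

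The proof is in Appendices B.3 and B.4, and its idea is as follows. Molecules come in about $n$ types. The sample reveals the properties of about $\sqrt n$ unobserved types, up to a common unknown sign. Under the $\chi^2$ constraint, the learner can put probability about $n^{-1/4}$ on those types, so the sign shifts its performance by that amount.

The sign is exposed once one of those types is sampled, which takes about $\sqrt n$ further observations. We therefore need about $\sqrt n$ signs, each active in its own prescribed window of sample sizes. Moreover, exposed signs must not reveal the types needed by later ones, even though the evaluator can inspect every subsample. We arrange this with threshold formulas that share their leaves. Later windows use lower thresholds at the first level where two formulas differ.

## 4 Bias Reduction Strategies

We now give upper bounds. Neither requires the learner to be normalized or smooth.

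### 4.1 Real-Valued Properties

Each observation is a fresh test point for the policy trained on the preceding ones. We use it to update a predictor. Set $g_n=0$ and $\eta=1/(2\sqrt n)$, and define
$$
\hat J_N=\langle w_N,g_N\rangle,\qquad
g_{N+1}=g_N+\eta\bigl(w_N(X_{N+1})Y_{N+1}-\hat J_N\bigr)w_N. \tag{1}
$$
This is a Euclidean version of the smoothed-sample-size estimator of Feldman et al. (2026).

**Proposition 8.** For every $\chi^2$-constrained learner and every $f$, the estimator (1) satisfies
$$
\frac1n\sum_{N=n}^{2n-1}\mathbb E_f\bigl(\hat J_N-J^\star(w_N)\bigr)^2\le\frac4{\sqrt n}.
$$
Hence $\mathcal B_n(\hat J,f)\le2n^{-1/4}$.

The proof is in Appendix C.1.

### 4.2 Finite-Precision Properties

Let $\Lambda_n=\exp(C\sqrt{\log n}\log\log n)=n^{o(1)}$. Our second main result is the following.

**Proposition 9.** Let $n$ be large and $2\le|\mathcal Y|=q<\infty$.

1. For every $W$-bounded learner, there is an estimator with $|\hat J_N|\le W\Lambda_n$ and
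$$\sup_f\mathcal B_n(\hat J,f)\le W\Lambda_n\frac{\log q}{n}.$$
2. For every $\chi^2$-constrained learner, there is an estimator with $\sup_f\mathcal B_n(\hat J,f)\le\Lambda_n\sqrt{(\log q)/n}$.

Neither bound depends on the number of molecules. Part 2 shows that any instance attaining the rate of Proposition 7 needs at least $n^{1/2-o(1)}$ bits per label.

The proof (Appendix C.2) first passes to a prior by duality. One extra observation would give an unbiased estimate, so we impute it from the posterior and iterate the resulting correction. The iteration works when imputation nearly commutes with leave-one-out averaging. Summed over sample sizes, the failure to commute is controlled by the entropy of one label.

The estimator solves a finite linear program whose size can be exponential. We bound its bias and, in part 1, its range. We do not claim that its variance is small.

The argument also applies when the data distribution is entirely unknown.

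**Corollary 10.** Let $G$ be an unknown distribution on a finite set $\mathcal Z$ with $|\mathcal Z|\ge2$. Suppose a known rule maps each sample $\mathcal D$ to a query $\phi_{\mathcal D}\colon\mathcal Z\to[0,1]$. For large $n$, some estimator of $\mathbb E_{Z\sim G}\,\phi_{\mathcal D}(Z)$ has absolute bias, averaged over $n\le N<2n$, at most $\Lambda_n(\log|\mathcal Z|)/n$ for every $G$.

### 4.3 Summary

The table gives $\inf_{\hat J}\sup_f\mathcal B_n(\hat J,f)$ for the worst instance and learner in each class.

| Labels | $\chi^2$-constrained | 2-bounded |
|---|---|---|
| Real-valued | $n^{-1/4+o(1)}$ | between $n^{-1/2}/20$ and $2n^{-1/4}$ |
| At most $q$ values, $4n^2\le q\le e^{n^{o(1)}}$ | between $n^{-1}/10$ and $n^{-1/2+o(1)}$ | $n^{-1+o(1)}$ |

Two exponents are determined. Under either constraint, finite precision improves the minimax bias by a polynomial factor.

## 5 Related Work

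Bias correction is usually analyzed under smoothness assumptions. Examples are the iterated bootstrap (Hall and Martin, 1988), the approximation-theoretic analysis of Jiao and Han (2020), and the estimators of Koltchinskii and Li (2023). The reusing bias, and the policy constraint as a remedy for misspecification, are taken from Kajino et al. (2022).

For arbitrary algorithms, Luo and Barber (2024) prove limits on black-box tests of performance. Gastpar et al. (2024a,b) show that the error of a known learner can be impossible to estimate at a prescribed sample size. Proposition 5 adapts that idea, using polynomial secret sharing (Shamir, 1979).

The closest work is Feldman et al. (2026). For a sample size uniform on $\{n,\dots,2n-1\}$, they estimate data-dependent queries with mean squared error $O(\sqrt{\log(1+|\mathcal Z|/n)/n})$. Their lower bound on the mean squared error is for a fixed sample size. The averaging criterion and the idea of Proposition 8 are theirs. For $n\le|\mathcal Z|\le e^{n^{o(1)}}$, their result implies an average bias of at most $n^{-1/4+o(1)}$, which Corollary 10 improves to $n^{-1+o(1)}$. We know of no earlier counterpart of Propositions 7 and 9.

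Several of our tools are established. Lemma 11 uses the subset-wise secret sharing of Ito et al. (1987). Recursive majorities are known to be nearly as sensitive as monotone functions can be (Mossel and O'Donnell, 2003); Lemma 12 makes many such formulas coexist on shared leaves. The entropy bound (6) is the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Approximate commutation of up and down operators comes from high-dimensional expanders (Dikstein et al., 2018). Here it is available only from $L^\infty$ to $L^2$, which is why Appendix C.2 needs two iterations.

## 6 Conclusion and Future Work

Constraining the policy and knowing the density ratio do not make the reusing bias uniformly negligible. With real-valued labels and a $\chi^2$ constraint, the best average residual bias is $n^{-1/4+o(1)}$, even among entire learners. With bounded density ratios and between $4n^2$ and $e^{n^{o(1)}}$ label values, it is $n^{-1+o(1)}$.

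The other two exponents in the table remain open. It would also be useful to make the finite-precision estimator efficient, and to reduce the exponential number of digits used in Proposition 7.

## References

- A. D. Barbour and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*
- Y. Dikstein, I. Dinur, Y. Filmus, and P. Harsha (2018). Boolean function analysis on high-dimensional expanders. *RANDOM*.
- V. Feldman, S. Kale, M. Majid, and K. Talwar (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
- M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger (2024a). Fantastic generalization measures are nowhere to be found. *ICLR*.
- M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger (2024b). Which algorithms have tight generalization bounds? arXiv:2410.01969.
- P. Hall and M. A. Martin (1988). On bootstrap resampling and iteration. *Biometrika*.
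- M. Ito, A. Saito, and T. Nishizeki (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*.
- J. Jiao and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*.
- H. Kajino, K. Miyaguchi, and T. Osogami (2022). Biases in in silico evaluation of molecular optimization methods and bias-reduced evaluation methodology. arXiv:2201.12163.
- V. Koltchinskii and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Y. Luo and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- E. Mossel and R. O'Donnell (2003). On the noise sensitivity of monotone functions. *Random Struct. Algorithms*.
- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
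- A. Shamir (1979). How to share a secret. *Commun. ACM*.

## Appendix A. Technical Background

### A.1 Binomial Estimates

For an integer $t$, let $\psi_t(v)=\Pr[\mathrm{Bin}(d,v)\ge t]$. By Stirling's formula and the Berry–Esseen theorem, there is an absolute integer $A\ge1$ such that the following hold for large $d$.

- **(B1)** If $v\in[1/5,4/5]$ and $|t-dv|\le\sqrt d$, then
$$\psi_t'(v)=d\Pr[\mathrm{Bin}(d-1,v)=t-1]\in[\sqrt d/A,\;A\sqrt d].$$
- **(B2)** If $v\in[1/4,3/4]$ and $|t-dv|\le\sqrt d/5$, then $\psi_t(v)\in[1/4,3/4]$.

We also use that $\mathrm{Bin}(N,\eta)$ and $\mathrm{Poisson}(N\eta)$ are within total variation distance $\eta$ (Barbour and Hall, 1984).

### A.2 Storing Messages in Labels

Let $\Omega$ be a finitely supported random variable. Suppose it determines a function $g\colon\mathcal S\to\{-1,0,1\}$ and, for each nonempty $B\subseteq\mathcal S$, a *message* $m_B$. Each message is a vector of signs whose length depends only on $B$. The *view* of $B$ is
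$$V_B=\bigl(g|_B,\,(m_{B'})_{B'\subseteq B}\bigr).$$

**Lemma 11.** For $n\ge3$, there is a finitely supported random function $f$ with $0\le f-g/2\le1/n$ and the following property. For every $B$, the labels $f|_B$ determine $V_B$, and they are conditionally independent of $\Omega$ given $V_B$.

*Proof.* Independently for each $B'$, draw $|B'|$ sign vectors uniformly subject to their coordinatewise product being $m_{B'}$. Give one to each molecule of $B'$. Encode the list of shares held by $x$ injectively as $c(x)\in[0,1/n]$, and set $f=g/2+c$.

Each label determines $g(x)$ and $c(x)$, so $f|_B$ determines $V_B$. If $B'\not\subseteq B$, the shares of $m_{B'}$ held in $B$ are independent and uniform. If $B'\subseteq B$, their law depends only on $m_{B'}$. ∎

For such an $f$, every policy satisfies
$$0\le J^\star(w)-\tfrac12\langle w,g\rangle\le1/n. \tag{2}$$

The sampled molecules are independent of $(\Omega,f)$. To show that $\mathbb E[\xi(\Omega)\mid\mathcal D_N]=0$, it therefore suffices to give, for each $B$ with $|B|\le N$, a measure-preserving involution of $\Omega$ that preserves $V_B$ and negates $\xi$.

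## Appendix B. Lower Bounds

### B.1 Proof of Proposition 5

Let $\mathbb F$ be a field of characteristic two with $n^2\le|\mathbb F|<2n^2$. Fix a balanced map $\chi\colon\mathbb F\to\{\pm1\}$ and an injection $c\colon\mathbb F\to[0,1/n]$. Molecules are uniform pairs $(u,b)\in\mathbb F\times\{\pm1\}$.

Draw a uniform sign $\xi$. Let $\varphi\colon\mathbb F\to\mathbb F$ be a uniform polynomial of degree less than $n$ if $\xi=1$, and a uniform function otherwise. Set
$$f(u,b)=\tfrac12b\,\chi(\varphi(u))+c(\varphi(u)).$$
In both cases, the values of $\varphi$ at any $n$ distinct points are independent and uniform. Hence $\mathbb E[\xi\mid\mathcal D_n]=0$.

If the sample contains exactly $n$ distinct values of $u$, the learner interpolates a polynomial $\tilde\varphi$ of degree less than $n$ and outputs $w=1+b\,\chi(\tilde\varphi(u))$. Otherwise it outputs $w=1$.

At $N=n$, the first case has probability at least $1/2$. In that case, the first term of $f$ contributes $1/2$ to the performance if $\xi=1$, and $n/(2|\mathbb F|)$ in expectation if $\xi=-1$. Thus
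$$\mathbb E[\xi\theta_n]\ge\frac14\Bigl(\frac12-\frac1{2n}\Bigr)-\frac1n\ge\frac1{10},$$
and Lemma 4 applies. ∎

### B.2 Proof of Proposition 6

A molecule is a uniform triple $(\lambda,b,u)$. Here $\lambda$ is one of $2n$ types, $b$ is a sign, and $u$ is one of $n^3$ tags. For $N<2n$, the sample repeats a molecule with probability at most $2/n$.

Draw independent uniform signs $y_\lambda$ and $\sigma_{N,\lambda}$, and set $g(\lambda,b,u)=by_\lambda$. For $n\le|B|<2n$, the message $m_B$ lists $\sigma_{|B|,\lambda}$ for the types absent from $B$. Other messages are empty. Obtain $f$ from Lemma 11.

On an observed set $B$, the learner outputs $w=1+b\,\sigma_{|B|,\lambda}$ on absent types and $w=1$ elsewhere. If there is no message to decode, it outputs $w=1$.

Let $\xi_N=\operatorname{sign}\sum_\lambda\sigma_{N,\lambda}y_\lambda$, with $\operatorname{sign}0=0$. For $|B|\le N$, flip $y_\lambda$ for absent types and $\sigma_{N,\lambda}$ for present types. This preserves $V_B$ and negates $\xi_N$, so $\mathbb E[\xi_N\mid\mathcal D_N]=0$.

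By symmetry and Khintchine's inequality, $\mathbb E[\xi_N\sigma_{N,\lambda}y_\lambda]\ge1/(2\sqrt n)$. The same expectation with $\sigma_{N',\lambda}$ is zero for $N'\ne N$. The expected number of absent types, counted only on samples without repeats, is at least
$$2n\bigl((1-\tfrac1{2n})^{2n}-\tfrac2n\bigr)\ge n/2.$$
By (2),
$$\mathbb E[\xi_N\theta_N]\ge\frac1{4n}\cdot\frac n2\cdot\frac1{2\sqrt n}-\frac1n\ge\frac1{20\sqrt n}.$$
Apply Lemma 4 and average over $N$. ∎

### B.3 Threshold Formulas on Shared Leaves

Consider a complete $d$-ary tree with leaves at level $0$ and root at level $\ell$. Fix thresholds $t=(t_1,\dots,t_\ell)$ and a set of *occupied* leaves. A leaf is *true* if it is occupied. A node at level $i\ge1$ is true if at least $t_i$ of its children are true. Let $F_t\in\{0,1\}$ be the value of the root.

A leaf is *open* if, for every $i$, its ancestor at level $i$ has at least $t_i-1$ true children off the path to that leaf. Let $P_t$ be the set of open leaves. We use two facts.

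- **(O1)** $P_t$ can only grow when more leaves are occupied.
- **(O2)** If $F_t=0$, every open leaf is unoccupied, and its ancestor at level $i$ has exactly $t_i-1$ true children.

For (O2), descend from the root toward the open leaf. A false node with at least $t_i-1$ true children off the path has exactly that many, and its child on the path is false.

Set $\alpha=20A$ and $K=3\alpha A+1$.

**Lemma 12.** Let $d$ be large and $\ell\ge3$. One can assign to each $p\in[1/4,3/4]$ thresholds $t(p)\in\{1,\dots,d\}^\ell$ and one of at most $K^\ell d^3$ colors with the following properties. Let leaves be occupied independently with probability $p$, and write $t=t(p)$.

1. With probability at least $1/(20A\sqrt d)$, we have $F_t=0$ and $|P_t|\ge z:=\frac18(\sqrt d/A)^\ell$.
2. Outside an event of probability at most $d^{2\ell}e^{-d/32}$, the following holds. If $F_t=0$, then $P_t\cap P_{t(p')}=\emptyset$ for every $p'$ of the same color as $p$ with $t(p')\ne t$.

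*Proof.* **Construction.** Put $v_0=p$ and $\nu_0=\lfloor\alpha\sqrt d\,p\rfloor$. For $i=1,\dots,\ell$, let $\nu_i=\lfloor\alpha d\,v_{i-1}\rfloor$. Let $e_i$ be the least value of $\nu_i$ among parameters that share $\nu_0,\dots,\nu_{i-1}$ with $p$. Define
$$
t_i=\lfloor e_i/\alpha\rfloor-\lfloor(\nu_i-e_i)/K\rfloor,\qquad v_i=\psi_{t_i}(v_{i-1}).
$$
Then $t_i$ depends only on $\nu_0,\dots,\nu_i$, and $v_i$ is the probability that a node at level $i$ is true. Primes denote the same quantities for $p'$.

We claim that
$$v_i\in[1/4,3/4],\qquad |t_i-dv_{i-1}|\le\sqrt d/5\quad(i\ge1), \tag{3}$$
and that
$$|v_i-v_i'|\le A/(\alpha\sqrt d)\quad\text{if $p$ and $p'$ share }\nu_0,\dots,\nu_i. \tag{4}$$
The case $i=0$ is immediate. For $i\ge1$, (4) at level $i-1$ gives $0\le\nu_i-e_i\le A\sqrt d+1$. Therefore
$$
0\le dv_{i-1}-t_i\le\frac{A\sqrt d+2}{\alpha}+1+\frac{A\sqrt d+1}{K}\le\frac{\sqrt d}5,
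$$
and (B2) completes (3). If $p$ and $p'$ also share $\nu_i$, then $t_i=t_i'$ and $|v_{i-1}-v'_{i-1}|\le1/(\alpha d)$. Now (B1) gives (4).

The color of $p$ is
$$(\nu_0,\ \nu_1\bmod K,\ \dots,\ \nu_{\ell-2}\bmod K,\ t_{\ell-1},\ t_\ell).$$
There are at most $K^\ell d^3$ colors.

**Part 1.** For a node at level $i$, let $L_i$ be the number of leaves open within its subtree if the node is false, and zero otherwise. By (O2), $L_i$ is the sum of its children's counts if exactly $t_i-1$ children are true, and it is zero otherwise.

Write $\gamma_i=\psi'_{t_i}(v_{i-1})\ge\sqrt d/A$. The children are independent, and true children have count zero. Hence
$$
\mathbb EL_i=\gamma_i\,\mathbb EL_{i-1},
$$
$$
\mathbb EL_i^2=\gamma_i\,\mathbb EL_{i-1}^2+d(d-1)\Pr[\mathrm{Bin}(d-2,v_{i-1})=t_i-1]\,(\mathbb EL_{i-1})^2.
$$
The last coefficient is at most $4d\gamma_i$, because
$$\Pr[\mathrm{Bin}(d-1,v)=t-1]\ge(1-v)\Pr[\mathrm{Bin}(d-2,v)=t-1].$$

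The ratios $\rho_i=\mathbb EL_i^2/(\mathbb EL_i)^2$ thus satisfy $\rho_0\le4$ and $\rho_i\le A(\rho_{i-1}+4d)/\sqrt d$. By induction, $\rho_i\le5A\sqrt d\le d$. Since $\mathbb EL_\ell\ge2z$, the Paley–Zygmund inequality gives $\Pr[L_\ell\ge z]\ge1/(4\rho_\ell)$. This proves part 1.

**Part 2.** Let $p'$ have the same color as $p$, with $t'\ne t$. The first index $i$ with $\nu_i\ne\nu_i'$ satisfies $1\le i\le\ell-2$. Below level $i$, the thresholds and hence all truth values agree. Also, $\nu_i'-\nu_i$ is a nonzero multiple of $K$, and $t_i-t_i'=(\nu_i'-\nu_i)/K$.

Suppose first that $\nu_i'<\nu_i$, so that $t_i'>t_i$. If $F_t=0$, the level-$i$ ancestor of a leaf in $P_t$ has exactly $t_i-1<t_i'-1$ true children. That leaf is therefore not in $P_{t'}$.

Suppose next that $\nu_i'>\nu_i$. Then
$$v_{i-1}\le v'_{i-1}-\frac{K-1}{\alpha d}=v'_{i-1}-\frac{3A}d.$$
Let $\tilde v_j$ be the probability that a level-$j$ node is true under thresholds $t'$ and occupation probability $p$. We follow this deficit through three levels.

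- Since $\tilde v_{i-1}=v_{i-1}$, monotonicity and (B1) give $\tilde v_i\le v_i'-3/\sqrt d$.
- By (3), $t'_{i+1}\ge d\tilde v_i+2\sqrt d$. Chebyshev's inequality gives $\tilde v_{i+1}\le1/16$.
- By (3), $t'_{i+2}-1\ge3d/16$. By Hoeffding's inequality, a given node at level $i+2$ has at least $t'_{i+2}-1$ true children with probability at most $e^{-d/32}$.

If no node at level $i+2$ has that many true children, then $P_{t'}=\emptyset$. A union bound over at most $d^\ell$ nodes and $d^\ell$ vectors $t'$ proves part 2. ∎

### B.4 Proof of Proposition 7

**Molecules.** Let $d=\lceil e^{\sqrt{\log n}}\rceil$, and let $\ell$ be the largest integer with $K^\ell d^{\ell+4}\le n$. For large $n$, we have $3\le\ell\le\sqrt{\log n}$ and $d^\ell>n/(K^{\ell+1}d^5)$. Hence
$$z\ge\sqrt n\,e^{-O(\sqrt{\log n})}. \tag{5}$$

Take one tree for each color of Lemma 12. A molecule is a triple $(\lambda,b,u)$ with independent coordinates. The type $\lambda$ equals each leaf of each tree with probability $1/(2n)$, and it is a null type otherwise. The sign $b$ is uniform, and the tag $u$ is uniform among $n^3$ values. The leaves have total probability at most $1/d$.

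A *window* $\omega$ is a pair consisting of the color and the thresholds of some $p$. For a set $B$ of molecules, declare the types in $B$ occupied. Define $F_\omega(B)$ and $P_\omega(B)$ by applying the thresholds of $\omega$ to the tree of its color. For $n\le N<2n$, let $\omega(N)$ be the window of $p_N=1-e^{-N/(2n)}\in[1/4,3/4]$.

Call $B$ *critical* if $n\le|B|<2n$ and, with $\omega=\omega(|B|)$,
$$
F_\omega(B)=0,\qquad|P_\omega(B)|\ge z,\qquad P_\omega(B)\cap P_{\omega'}(B)=\emptyset\ \text{ for all }\omega'\ne\omega.
$$
This condition does not involve labels.

In a sample of size $N$, replace the number of non-null observations by a Poisson variable with the same mean. This changes the law of the occupied leaves by at most $1/d$ in total variation, and it makes them independent with probability $p_N$. Windows of different colors use disjoint trees. By Lemma 12, the sample therefore forms a critical set of $N$ distinct molecules with probability at least
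$$
\frac1{20A\sqrt d}-n^2e^{-d/32}-\frac1d-\frac2n\ge\frac1{40A\sqrt d}.
$$

**Prior.** Draw independent uniform signs $y_\lambda$ for leaves, $s_\omega$ for windows, and $\sigma_N$ for sample sizes. Set $g(\lambda,b,u)=by_\lambda$ on leaves and $g=0$ on the null type. The message $m_B$ contains:

- the product $s_\omega y_\lambda$ for every window $\omega$ and every $\lambda\in P_\omega(B)$;
- the sign $\sigma_{|B|}$, if $B$ is critical.

Obtain $f$ from Lemma 11, and set $\xi_N=\sigma_Ns_{\omega(N)}$.

**The sign $\xi_N$ is hidden.** Fix $B$ with $|B|\le N$. Unless $B$ is critical and has size $N$, no message in $V_B$ contains $\sigma_N$. In that case, flip $\sigma_N$.

Otherwise, let $\omega=\omega(N)$, and flip $s_\omega$ together with all $y_\lambda$ for $\lambda\in P_\omega(B)$. By (O2), these types are absent from $B$, so $g|_B$ is unchanged. By (O1), every product $s_{\omega'}y_\lambda$ in $V_B$ has $\lambda\in P_{\omega'}(B)$. If $\omega'=\omega$, both factors are flipped. If $\omega'\ne\omega$, criticality shows that neither is flipped.

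In each case, the flip preserves $V_B$ and negates $\xi_N$. Thus $\mathbb E[\xi_N\mid\mathcal D_N]=0$.

**Learner.** We first define a rule on a labeled set $B$. If $B$ is not critical, or its labels are not a valid encoding, the rule returns $w=1$.

Otherwise, let $\omega=\omega(|B|)$. The rule computes $\hat y_\lambda=\sigma_{|B|}s_\omega y_\lambda$ from $m_B$ for each $\lambda\in P_\omega(B)$. Let $E$ be the set of molecules $(\lambda,\hat y_\lambda,u)$ with $\lambda\in P_\omega(B)$. The rule returns
$$
w=1-\sqrt\tau+\frac{\mathbf 1_E}{\sqrt\tau},\qquad\tau=\mu(E)=\frac{|P_\omega(B)|}{4n}.
$$
This is a density ratio with $\|w-1\|^2=1-\tau\le1$. Since $\langle1,g\rangle=0$ and $g=\xi_{|B|}$ on $E$, we have $\langle w,g\rangle=\sqrt\tau\,\xi_{|B|}$.

The learner draws $n'=\lceil2n\log(4n)\rceil$ independent points from its input distribution and applies the rule to the set drawn. It outputs the expectation of $w$ over these draws. This map is a bounded polynomial of degree $n'$ in the input distribution, so it is normalized and entire. It is $\chi^2$-constrained by convexity. On a sample of $N<2n$ distinct molecules, all of them are drawn with probability at least $1-Ne^{-n'/N}\ge1/2$.

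**Conclusion.** The drawn set of molecules is independent of the prior, and it determines $\tau$. Moreover, $\mathbb E[\xi_N\xi_{N'}]=0$ for $N'\ne N$. Hence only critical drawn sets of size $N$ contribute to $\mathbb E[\xi_N\langle w,g\rangle]$. By (2) and (5),
$$
\mathbb E[\xi_N\theta_N]\ge\frac12\sqrt{\frac z{4n}}\cdot\frac1{80A\sqrt d}-\frac1n\ge n^{-1/4}e^{-C\sqrt{\log n}}.
$$
Lemma 4 gives the bound for each $N$. The prior is the same for all $N$, so averaging gives the bound on $\sup_f\mathcal B_n$. ∎

## Appendix C. Upper Bounds

### C.1 Proof of Proposition 8

Let $e_N=\langle w_N,f-g_N\rangle$. Given $\mathcal D_N$, the quantity $w_N(X_{N+1})Y_{N+1}-\hat J_N$ has mean $e_N$ and variance at most $\|w_N\|^2\le2$. Therefore
$$
\mathbb E\|f-g_{N+1}\|^2\le\mathbb E\|f-g_N\|^2-2\eta\,\mathbb Ee_N^2+2\eta^2(\mathbb Ee_N^2+2).
$$
Sum over $N$, using $\eta\le1/2$ and $\|f\|\le1$. This gives $\eta\sum_N\mathbb Ee_N^2\le1+4\eta^2n=2$, which is the first claim. The Cauchy–Schwarz inequality gives the second. ∎

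### C.2 Proof of Proposition 9

**Duality.** Restrict estimators to the range $[-V,V]$. They then form a compact convex set in finite dimension. Write the sum of absolute biases as a maximum over signs $\xi=(\xi_N)_N$. The minimax theorem gives
$$
\min_{\hat J}\max_f\,n\mathcal B_n(\hat J,f)=\max\sum_{N=n}^{2n-1}\bigl(\mathbb E[\xi_N\theta_N(f)]-Va_N\bigr),
\qquad a_N=\mathbb E\bigl|\mathbb E[\xi_N\mid\mathcal D_N]\bigr|.
$$
The maximum on the right is over joint laws of $(f,\xi)$. Fix such a law. The observations $Z_1,Z_2,\dots$ are then exchangeable.

Let $H_m=H(Z_{m+1}\mid\mathcal D_m)$ be the conditional entropy, and let $I_m=I(Z_{m+1};Z_{m+2}\mid\mathcal D_m)$. Exchangeability gives $I_m=H_m-H_{m+1}$. Since $H(\mu)\le H_m\le H(\mu)+\log q$,
$$\sum_{m\ge0}I_m\le\log q. \tag{6}$$

**Up and down operators.** Let $\mathcal H_m$ be the space of symmetric functions on the support of $\mathcal D_m$. From here on, inner products and norms refer to the law of $\mathcal D_m$.

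Let $D\colon\mathcal H_{m+1}\to\mathcal H_m$ be conditional expectation given $\mathcal D_m$. Let $U\colon\mathcal H_m\to\mathcal H_{m+1}$ average a function over the $m+1$ leave-one-out subsamples. These operators are adjoint, and both are contractions in $L^2$ and in $L^\infty$.

**Lemma 13.** For $m\ge1$ and $h\in\mathcal H_m$,
$$\|(DU-UD)h\|_2\le\Bigl(2\sqrt{I_{m-1}}+\frac2{m+1}\Bigr)\|h\|_\infty.$$

*Proof.* Take $h'\in\mathcal H_m$ and set $\phi=h'(\mathcal D_{m-1},Z_m)\,h(\mathcal D_{m-1},Z_{m+1})$. Let $P$ be the law of $\mathcal D_{m+1}$. Let $P'$ make its last two observations independent given $\mathcal D_{m-1}$, with the same conditional marginals. Then
$$
\langle h',DUh\rangle=\frac m{m+1}\mathbb E_P\phi+\frac{\langle h',h\rangle}{m+1},\qquad\langle h',UDh\rangle=\mathbb E_{P'}\phi.
$$
We have $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')=I_{m-1}$. By the Cauchy–Schwarz inequality,
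$$
|\mathbb E_P\phi-\mathbb E_{P'}\phi|\le\sqrt{I_{m-1}}\,\bigl(2\mathbb E_P\phi^2+2\mathbb E_{P'}\phi^2\bigr)^{1/2}\le2\sqrt{I_{m-1}}\,\|h'\|_2\|h\|_\infty.
$$
The remaining difference is at most $2\|h'\|_2\|h\|_\infty/(m+1)$. Take the supremum over $\|h'\|_2\le1$. ∎

**One round of correction.** Set
$$k=\lceil\sqrt{\log n}\rceil,\qquad R=4^k,\qquad r=\lceil3\log\log n\rceil,\qquad\Gamma=R^{2r}.$$
Fix $N$. Let $M_j=\mathbb E[\xi_N\mid\mathcal D_{N+j}]\in\mathcal H_{N+j}$, so that $DM_{j+1}=M_j$ and $\|M_j\|_\infty\le1$. Define
$$
\delta_N=2\Bigl(\sum_{m=N}^{N+\Gamma}I_m\Bigr)^{1/2}+\frac2n+\sqrt{a_N},\qquad\epsilon_N=\Gamma^5\delta_N.
$$
We omit the subscript $N$ from $a$, $\delta$, and $\epsilon$ until the final step.

For $1\le j\le\Gamma/R$ and $h\in\mathcal H_{N+j}$, put $Q=U^jD^j$ and
$$Th=U^{(R-1)j}(1-Q)^kh\in\mathcal H_{N+Rj}.$$

**Lemma 14.** We have $\|Th\|_\infty\le2^k\|h\|_\infty$, and
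$$|\langle M_j,h\rangle-\langle M_{Rj},Th\rangle|\le2^ka\|h\|_\infty, \tag{7}$$
$$\|Th\|_2^2\le\Gamma^3\delta\,\|h\|_2\|h\|_\infty. \tag{8}$$

*Proof.* Let $h'=(1-Q)^kh$ and $J=(R-1)j$. The operator $Q$ is an $L^\infty$ contraction, and it is self-adjoint with spectrum in $[0,1]$. Thus $\|h'\|_\infty\le2^k\|h\|_\infty$ and $\|h'\|_2\le\|h\|_2$. The first claim follows.

For (7), note that $\langle M_{Rj},Th\rangle=\langle M_j,h'\rangle$. Also, $h-h'=U^jg$, where
$$g=D^j\sum_{i<k}(1-Q)^ih,\qquad\|g\|_\infty\le2^k\|h\|_\infty.$$
The difference in (7) is therefore $\langle M_0,g\rangle$, whose absolute value is at most $a\|g\|_\infty$.

For (8), we have $\|Th\|_2^2=\langle h',D^JU^Jh'\rangle$. The word $D^JU^J$ can be changed into $(U^jD^j)^{R-1}=Q^{R-1}$ by at most $J^2$ replacements of $DU$ by $UD$. View each word as a path of sample sizes. Every replacement lowers one peak, and every intermediate path stays in $[N,N+Rj]$. By Lemma 13 and the contraction properties, each replacement changes the operator by at most $\delta$ in the $L^\infty\to L^2$ norm. Hence
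$$
\|Th\|_2^2\le\langle h,Q^{R-1}(1-Q)^{2k}h\rangle+J^22^k\delta\,\|h\|_2\|h\|_\infty.
$$
Finally,
$$\max_{0\le x\le1}x^{R-1}(1-x)^{2k}\le(2k/R)^{2k}\le4^{-k^2}\le1/n\le\delta.$$
Since $1+2^k\Gamma^2\le\Gamma^3$, (8) follows. ∎

We now iterate Lemma 14 twice. Each iteration gains a factor $\epsilon$. Both use $\epsilon\ge1/n$ and $(2/3)^r\le1/\log n$.

**First iteration: the sign remains nearly hidden.** Let $x_i=\|M_{R^i}\|_2$ for $0\le i\le2r$. For $i<2r$, apply Lemma 14 to $h=M_{R^i}$. Since $a\le\delta^2$,
$$x_i^2\le x_{i+1}(\Gamma^3\delta x_i)^{1/2}+2^k\delta^2.$$
If $x_i\ge\epsilon$, the last term is at most $x_i^2/2$, and so $x_i^3\le4\Gamma^3\delta x_{i+1}^2\le\epsilon x_{i+1}^2$. In all cases,
$$\max(1,x_i/\epsilon)\le\max(1,x_{i+1}/\epsilon)^{2/3}.$$
Starting from $x_{2r}/\epsilon\le n$, we obtain
$$\|M_1\|_2\le\|M_{R^r}\|_2\le n^{(2/3)^r}\epsilon\le e\epsilon. \tag{9}$$

**Second iteration: the corrected query becomes small.** Suppose the learner is $W$-bounded. Let $h_0\in\mathcal H_{N+1}$ be the symmetrization of $w_N(X_{N+1})Y_{N+1}/W$. Then $\|h_0\|_\infty\le1$ and $\mathbb E[\xi_N\theta_N]=W\langle M_1,h_0\rangle$.

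For $i<r$, set $h_{i+1}=Th_i\in\mathcal H_{N+R^{i+1}}$. Since $\|h_i\|_\infty\le2^{ki}\le\Gamma$, (8) gives $\|h_{i+1}\|_2^2\le\epsilon\|h_i\|_2$. Therefore $\|h_r\|_2\le n^{2^{-r}}\epsilon\le e\epsilon$. By (7) and (9),
$$
\langle M_1,h_0\rangle\le\|M_{R^r}\|_2\|h_r\|_2+a\sum_{i<r}2^{k(i+1)}\le e^2\epsilon^2+\Gamma a\le9\epsilon^2. \tag{10}
$$

**Summing over sample sizes.** Each $I_m$ occurs in at most $\Gamma+1$ of the $\delta_N$. By (6), for large $n$,
$$
\sum_N\epsilon_N^2\le3\Gamma^{10}\Bigl(4(\Gamma+1)\log q+\frac4n+\sum_Na_N\Bigr)\le\Gamma^{12}\Bigl(\log q+\sum_Na_N\Bigr). \tag{11}
$$

For part 1, take $V=9W\Gamma^{12}$. By (10) and (11), the dual objective is at most $9W\Gamma^{12}\log q$.

For part 2, the $\chi^2$ constraint and (9) give
$$
\mathbb E[\xi_N\theta_N]=\mathbb E[M_1\,w_N(X_{N+1})Y_{N+1}]\le\sqrt2\,\|M_1\|_2\le4\epsilon_N\le2\zeta+2\epsilon_N^2/\zeta
$$
for every $\zeta>0$. Take $\zeta=\sqrt{(\log q)/n}$ and $V=2\Gamma^{12}/\zeta$. By (11), the dual objective is at most $4\Gamma^{12}\sqrt{n\log q}$.

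Since $9\Gamma^{12}\le\Lambda_n$ for a suitable $C$, both parts follow. ∎

### C.3 Proof of Corollary 10

First restrict $G$ to a finite family. Repeat the proof of part 1 of Proposition 9 with $G$ in place of $f$, with $W=1$, and with $h_0$ the symmetrization of $\phi_{\mathcal D_N}(Z_{N+1})$. Now $0\le H_m\le\log|\mathcal Z|$, so (6) holds with $\log|\mathcal Z|$ in place of $\log q$.

For each $G$, the estimators with range $[-\Lambda_n,\Lambda_n]$ that satisfy the claimed bound form a compact set. We have shown that any finitely many of these sets intersect. Hence all of them do. ∎
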